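# Tight Matrix–Vector Bounds for Ridge Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge low-rank approximation asks for $Y\in\mathbb R^{n\times k}$ and $X\in\mathbb R^{k\times d}$ minimizing $\|YX-A\|_F^2+\lambda\|Y\|_F^2+\lambda\|X\|_F^2$. Avron, Clarkson and Woodruff showed that a sketch with $\tilde O(s/\varepsilon)$ rows suffices for a $(1+\varepsilon)$-approximation, where $s$ bounds the statistical dimension of the optimal factor. We determine how far this can be improved by randomized algorithms that make adaptive, exact products of $A$ and $A^\top$ with vectors. For a given bound $1\le s\le k$, sufficiently small $\varepsilon$ and sufficiently large $n,d$, the number of products needed is
$$\Theta\left(\min\left\{\frac{k^{2/3}s^{1/3}\log^{2/3}(1/\varepsilon)}{\varepsilon^{1/3}},\ \frac{s\log^{2/5}(1/\varepsilon)}{\varepsilon^{3/5}}\right\}\right).$$
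So the statistical dimension cannot simply replace the rank in the known bound $\tilde O(k/\varepsilon^{1/3})$: a bound free of $k$ has exponent $3/5$. For $\lambda=0$ we obtain $\Theta(k\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon))$, which improves both the upper and the lower bound for ordinary Frobenius low-rank approximation. The lower bound pads a random matrix with decoy eigenvalues. This turns an algorithm of constant accuracy into one of high accuracy without using more products.

## 1 Introduction

Regularization can make a fitting problem cheaper to solve. Avron, Clarkson and Woodruff [ACW17] showed this for ridge versions of regression, low-rank approximation and canonical correlation analysis. In each case they bounded a sketch size by a statistical dimension where earlier bounds had used a rank. For low-rank approximation, the usual sketch $SA$ with about $k/\varepsilon$ rows can be replaced by one with $\tilde O(s/\varepsilon)$ rows.

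A sketch is a batch of matrix–vector products fixed in advance. If the products are chosen adaptively, unregularized low-rank approximation needs only $\tilde O(k/\varepsilon^{1/3})$ of them [BCW22]. One might expect the two savings to combine into $\tilde O(s/\varepsilon^{1/3})$. We show that they do not, and we find the correct bound up to a constant factor.

### 1.1 Results

Given $A\in\mathbb R^{n\times d}$, an integer $k\ge1$ and $\lambda\ge0$, let
$$\Delta_*\equiv\min_{Y\in\mathbb R^{n\times k},\,X\in\mathbb R^{k\times d}}\ \|YX-A\|_F^2+\lambda\|Y\|_F^2+\lambda\|X\|_F^2.\tag{1}$$
A pair $(Y,X)$ is a *$(1+\varepsilon)$-approximate solution* if its cost is at most $(1+\varepsilon)\Delta_*$. An optimal pair $(Y^*,X^*)$ is obtained by shrinking the top $k$ singular values $\sigma_i$ of $A$ by $\lambda$ [UHZB16], so
$$\Delta_*=\|A\|_F^2-\sum_{i\le k}(\sigma_i-\lambda)_+^2.\tag{2}$$

**Definition 1 (Statistical Dimension, [ACW17, §3]).** Let $\delta_i\equiv1-\lambda/\sigma_i$ if $i\le k$ and $\sigma_i>\lambda$, and let $\delta_i\equiv0$ otherwise. The statistical dimension of the optimal factor is $\mathrm{sd}_\lambda(Y^*)=\sum_i\delta_i\le k$.

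An algorithm is given $n,d,k,\lambda,\varepsilon$ and a number $s\in[1,k]$. It accesses $A$ only through exact products $Av$ and $A^\top u$, chosen adaptively. It *solves* (1) if, whenever $\mathrm{sd}_\lambda(Y^*)\le s$, it returns a $(1+\varepsilon)$-approximate solution with probability at least $2/3$. We count products in the worst case and do not charge for other computation. Throughout, $\varepsilon$ is below a sufficiently small absolute constant, and
$$\ell\equiv\log(1/\varepsilon),\qquad \Phi\equiv\min\left\{\left(\frac{k^2s\,\ell^2}{\varepsilon}\right)^{1/3},\ s\left(\frac{\ell^2}{\varepsilon^3}\right)^{1/5}\right\}.$$

#### 1.1.1 Ridge Low-Rank Approximation

**Theorem 2 (Summary of Thms. 13 and 17).** *Problem (1) can be solved with $O(\Phi)$ products. For every $\lambda>0$, solving it requires $\Omega(\Phi)$ products once $\min\{n,d\}$ exceeds a constant multiple of $\Phi$.*

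The two terms of $\Phi$ are equal at $k_0\equiv s(\varepsilon\ell)^{-2/5}$. For fixed $s$, the cost grows as $k^{2/3}$ until $k=k_0$ and is independent of $k$ afterwards.

The hard instance has $2r$ singular values equal to $1$ and $O(rq)$ others below $1-\gamma$, with $\lambda=1-\delta$. Missing the top singular space costs about $r\delta\gamma$, while $\Delta_*=O(rq)$. We prove that finding this space takes $\Omega(rq)$ products even when the gap $\gamma$ is of order $\log^2q/q^2$. There are two steps.

1. A determinant identity shows that this many products are needed to find the kernel of a certain random matrix to polynomially small error.
2. We adjoin many *decoy* eigenvalues and rotate at random. An algorithm cannot tell the decoys from the small nonzero eigenvalues of the original matrix, so almost all of its error lies on the decoys. The reduction knows the decoy subspace and projects that error away.

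The algorithm first takes a sketch of size $O(\Phi)$. It then finds one vector at a time, using the sketch as a preconditioner.

The starting point for this problem is [ACW17, §3], where the row space of a sketch with $\tilde O(s/\varepsilon)$ rows is shown to contain a good $X$. Multiplying $A$ by a basis of that space gives an algorithm with $\tilde O(s/\varepsilon)$ products. That paper also bounds running time, which we do not address.

#### 1.1.2 Unregularized Low-Rank Approximation

**Corollary 3 (Thms. 13 and 17 with $\lambda=0$, $s=k$).** *A $(1+\varepsilon)$-approximate rank-$k$ approximation in the Frobenius norm can be found with $O(k\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon))$ products. This is optimal up to a constant factor once $\min\{n,d\}$ exceeds a constant multiple of the bound.*

Earlier work settled this case up to logarithms. Musco and Musco [MM15] gave the bound $\tilde O(k/\sqrt\varepsilon)$. Bakshi, Clarkson and Woodruff [BCW22] gave $\tilde O(k\varepsilon^{-1/3})$, and $\Omega(\varepsilon^{-1/3})$ for $k=1$. Bakshi and Narayanan [BN23] gave $O(\varepsilon^{-1/3}\log(1/\varepsilon))$ for $k=1$.

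The closest lower bound is $\Omega(k\varepsilon^{-1/3})$, due to Zhang et al. [ZWZ+26]. They hide a $k$-dimensional kernel in a Wishart matrix and extend the conditioning argument of Braverman et al. [BHSW20]. We use both ideas, as well as the shifted Wishart instance of [BCW22].

Lower bounds with a logarithmic factor are known for eigenvectors and for spectral-norm approximation [SER18, BN23], and [SER18] also measures progress by a determinant. Those instances have dimension polynomially larger than the number of products. Here $\Delta_*$ grows with the dimension, so we need the two to be within a constant factor. The decoys achieve this.

Our algorithm combines known tools: Nyström preconditioning [FTU23], preconditioned Lanczos iteration [MS93], and deflation one vector at a time [AL16].

#### 1.1.3 General Regularization

The paper [ACW17] also treats regularizers $f(Y,X)$ that do not increase when $Y$ is multiplied on the left, or $X$ on the right, by a contraction. The choice $f=0$ turns out to be as hard as any nonnegative regularizer of this kind.

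**Theorem 4 (Summary of Thm. 18).** *For $k\le\min\{n,d\}$, one run of $O(k\varepsilon^{-1/3}\log^{2/3}(1/\varepsilon))$ products determines, with probability at least $2/3$, a $(1+\varepsilon)$-approximate solution for every nonnegative regularizer of this kind whose minimum is attained.*

### 1.2 Basic Definitions and Notation

Logarithms are natural, implied constants are absolute, and algorithms are measurable. Singular values are listed in nonincreasing order and extended by zeros. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_V$ for the orthogonal projector onto $V$. The product of the nonzero eigenvalues of $W$ is $\det_+W$.

A Gaussian matrix has independent standard entries, with $\mathbb E|G_{ij}|^2=1$ in the complex case. We write $\Gamma_i$ for a Gamma variable of shape $i$, which is the squared norm of a Gaussian vector in $\mathbb C^i$. For positive integers $p$,
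$$i^p\le\mathbb E\,\Gamma_i^p\le(i+p)^p,\qquad \mathbb E\,\Gamma_i^{-p}\le(i-p)^{-p}\quad(p<i).\tag{3}$$

## 2 Finding a Kernel

We work over $\mathbb C$ until §2.3. Fix integers with $1\le r\le a\le N/12$, and put $N'\equiv N-r$ and $\alpha\equiv a+r$.

**Definition 5.** Let $G$ be a complex Gaussian $N'\times(N+a)$ matrix. We denote by $\mathcal W_a(N,r)$ the law of $0_{r\times r}\oplus GG^*$ conjugated by an independent Haar unitary matrix. We use the same definition for $a=0$.

The nonzero eigenvalues, in random order, have the Laguerre density (see [For10])
$$\frac1{Z_{N',\alpha}}\prod_i\theta_i^\alpha e^{-\theta_i}\prod_{i<j}(\theta_i-\theta_j)^2,\qquad Z_{N',\alpha}=\prod_{j=1}^{N'}j!\,(j+\alpha-1)!.\tag{4}$$
Hence $\mathcal W_a(N,r)$ has density proportional to $(\det_+W)^a$ with respect to $\mathcal W_0(N,r)$. Also, $\mathcal W_0(N,r)$ is the law of $GG^*$ for a complex Gaussian $N\times N'$ matrix $G$.

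**Lemma 6.** *With probability at least $1-2^{-a}-2e^{-N/8}$, all nonzero eigenvalues of $W\sim\mathcal W_a(N,r)$ lie in $[a^2/(30N),\,18N]$.*

**Proof:** For the lower end we follow Edelman [Ede88]. If $u$ is the smallest nonzero eigenvalue, then $(\theta_i-u)^2\le\theta_i^2$ in (4). Therefore
$$\Pr[u\le\theta]\le\frac{N'Z_{N'-1,\alpha+2}}{Z_{N',\alpha}}\cdot\frac{\theta^{\alpha+1}}{\alpha+1}=\frac{(N'+\alpha)!}{(N'-1)!}\cdot\frac{\theta^{\alpha+1}}{(\alpha+1)!^2}\le\left(\frac{2e^2N\theta}{(\alpha+1)^2}\right)^{\alpha+1}.$$
This is at most $2^{-a}$ for $\theta=a^2/(30N)$.

For the upper end, write $G=(G_1+\mathrm iG_2)/\sqrt2$ with $G_1,G_2$ real Gaussian. By Gaussian concentration, each has norm at most $\sqrt N+\sqrt{2N}+\sqrt N/2\le3\sqrt N$, except with probability $e^{-N/8}$. ∎

### 2.1 High accuracy

Suppose a deterministic algorithm multiplies $W$ by $t\le N/2$ adaptively chosen orthonormal vectors. Complete them to an orthonormal basis by a rule that depends only on the transcript. Write $W$ in this basis, with leading $t\times t$ block $W_{11}$, and let $\tilde W\equiv W_{22}-W_{21}W_{11}^{-1}W_{12}$. The next lemma is the complex form of the conditioning lemma of [BHSW20, ZWZ+26].

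**Lemma 7.** *If $W\sim\mathcal W_0(N,r)$, then $\tilde W\sim\mathcal W_0(N-t,r)$, independently of the transcript. Moreover $\det W_{11}$ is distributed as $\prod_{i=N-t+1}^N\Gamma_{i-r}$, with independent factors.*

**Proof:** By unitary invariance we may take the first query to be $e_1$. Write $W=GG^*$, let $g$ be the first row of $G$, and let $G'$ consist of the other rows. The reply is $(\|g\|^2,G'g^*)$, and the pivot $\|g\|^2$ is distributed as $\Gamma_{N-r}$.

The Schur complement is $G'(I-g^*g/\|g\|^2)G'^*$. Conditionally on $g$ and $G'g^*$, it has law $\mathcal W_0(N-1,r)$. Given the first reply, a product of $W$ with a vector orthogonal to $e_1$ is equivalent to a product with this Schur complement. The lemma follows by induction, since $\det W_{11}$ is the product of the pivots. ∎

**Lemma 8.** *Suppose a deterministic algorithm makes at most $t\le N/2$ products with $W\sim\mathcal W_a(N,r)$. Let $V$ be the span of its queries, let $U$ be an orthonormal basis of $\ker W$, and let $D\equiv\det(U^*(I-P_V)U)$. Then*
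$$\mathbb E\log(1/D)\le28\,at/N.$$

**Proof:** Enlarging $V$ can only decrease $D$, so we may assume there are exactly $t$ orthonormal queries. Put $B\equiv W_{11}^{-1}W_{12}$, and let $Z$ be an orthonormal basis of $\ker\tilde W$. Then
$$W=L(W_{11}\oplus\tilde W)L^*,\qquad L\equiv\begin{bmatrix}I&0\\B^*&I\end{bmatrix},$$
and the columns of
$$J\equiv L^{-*}\begin{bmatrix}0\\Z\end{bmatrix}=\begin{bmatrix}-BZ\\Z\end{bmatrix}$$
form a basis of $\ker W$. Taking $U=J(J^*J)^{-1/2}$ shows that $D=1/\det(J^*J)$.

Now compare the coefficients of $x^r$ in
$$\det(W+xI)=\det\big((W_{11}\oplus\tilde W)+xL^{-1}L^{-*}\big).$$
This gives $\det_+W=\det W_{11}\cdot\det_+\tilde W\cdot\det(J^*J)$, that is,
$${\det}_+W=F\cdot{\det}_+\tilde W,\qquad F\equiv\det W_{11}/D.\tag{5}$$

Write $\mathbb E_0$ and $\mathbb E_a$ for expectations under $\mathcal W_0(N,r)$ and $\mathcal W_a(N,r)$. The pair $(F,D)$ is a function of the transcript and of $\ker\tilde W$. Under $\mathcal W_0$ it is therefore independent of $\det_+\tilde W$, by Lemma 7 and unitary invariance.

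Under $\mathcal W_0$, Gram–Schmidt on the columns of the Gaussian factor shows that $\det_+W$ and $\det_+\tilde W$ are distributed as $\prod_{i=r+1}^N\Gamma_i$ and $\prod_{i=r+1}^{N-t}\Gamma_i$. So (5) determines the moments of $F$, whatever the algorithm does:
$$\mathbb E_0F^p=\prod_{i=N-t+1}^N\mathbb E\,\Gamma_i^p\qquad(p\ge0).$$

When we change measure by $(\det_+W)^a$, the independent factor $\det_+\tilde W$ cancels. By Cauchy–Schwarz, (3) and $r\le a$,
$$\mathbb E_aD^{-a}=\frac{\mathbb E_0[F^{2a}(\det W_{11})^{-a}]}{\mathbb E_0F^a}\le\frac{(\mathbb E_0F^{4a})^{1/2}\,(\mathbb E_0(\det W_{11})^{-2a})^{1/2}}{\mathbb E_0F^a}\le\prod_{i=N-t+1}^N\left(\frac{(i+4a)^2}{i(i-3a)}\right)^a.$$
Since $i\ge N/2\ge6a$, the logarithm of each fraction is at most $8a/i+6a/i\le28a/N$. Jensen's inequality completes the proof. ∎

### 2.2 Decoy eigenvalues

Let $x_1^2,\dots,x_{N'}^2$ be the nonzero eigenvalues of $W\sim\mathcal W_a(N,r)$, in random order. By (4), the vector $x\in(0,\infty)^{N'}$ has density $\psi^2$, where
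$$\psi(x)\propto\prod_ix_i^{\alpha+1/2}e^{-x_i^2/2}\prod_{i<j}(x_i^2-x_j^2).$$
The function $\psi$ is smooth and vanishes when two coordinates agree. This is our reason for working over $\mathbb C$.

**Lemma 9.** $\int\|\nabla\psi\|^2\le3N^2$.

**Proof:** Let $f_j(x)\propto x^{\alpha+1/2}e^{-x^2/2}L_j^{(\alpha)}(x^2)$ be the orthonormal Laguerre functions on $(0,\infty)$. By [Sze75, (5.1.2)],
$$-f_j''+\left(x^2+\frac{\alpha^2-1/4}{x^2}\right)f_j=(4j+2\alpha+2)f_j.$$
Multiplying by $f_j$ and integrating gives $\int f_j'^2\le4j+2\alpha+2$. By the Vandermonde identity, $\psi=\pm(N'!)^{-1/2}\det[f_{i-1}(x_j)]$. Orthonormality then gives
$$\int\|\nabla\psi\|^2=\sum_{j<N'}\int f_j'^2\le2N'(N'+\alpha)\le3N^2.\qquad∎$$

Divide an interval $\mathcal I\subset(0,\infty)$ into bins of length $h$. In each bin draw $R$ independent uniform points, the *decoys*. Let $\Xi$ be the diagonal matrix of their squares, and set
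$$W'\equiv O(W\oplus\Xi)O^*,\tag{6}$$
where $O$ is Haar unitary and $W,\Xi,O$ are independent. Let $u_j$ be the unit eigenvector of $W'$ that comes from the eigenvalue $x_j^2$ of $W$.

**Lemma 10.** *If $P$ is an orthogonal projector of rank at most $p$ that is a function of $W'$, then*
$$\mathbb E\sum_{j:\,x_j\in\mathcal I}\|Pu_j\|^2\le\frac{2p}R+6h^2N^2.$$

**Proof:** We can write $W'=O'\Lambda O'^*$, where the diagonal matrix $\Lambda$ lists the zeros, the $x_j^2$ and the squared decoys, and $O'$ is Haar and independent of $\Lambda$. Give position $l$ the weight
$$\omega_l(\Lambda)\equiv\mathbb E_{O'}\|P(O'\Lambda O'^*)\,O'e_l\|^2.$$
The weights lie in $[0,1]$ and sum to at most $p$. By invariance of Haar measure, exchanging two diagonal entries of $\Lambda$ exchanges their weights.

Fix an index $j$, a bin $\mathcal B$, and the position $l$ of one decoy $\xi$ of that bin. Hold all other coordinates fixed. Write $\phi(x)$ for $\psi$ as a function of $x=x_j\in\mathcal B$. Then $\omega_j(x,\xi)=\omega_l(\xi,x)$, and $(\phi(x)-\phi(\xi))^2\le h\int_{\mathcal B}\phi'^2$. We use $\phi(x)^2\le2\phi(\xi)^2+2(\phi(x)-\phi(\xi))^2$ and exchange the names of the two variables to get
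$$\frac1h\iint_{\mathcal B^2}\omega_j(x,\xi)\,\phi(x)^2\le\frac2h\iint_{\mathcal B^2}\omega_l(x,\xi)\,\phi(x)^2+2h^2\int_{\mathcal B}\phi'^2.$$

If some other $x_i$ lies in $\mathcal B$, then $\phi$ vanishes there. The left side is then at most $\int_{\mathcal B}\phi^2\le h^2\int_{\mathcal B}\phi'^2$, so the first term on the right can be dropped. Integrating over the other coordinates gives
$$\mathbb E\big[\omega_j\mathbf 1\{x_j\in\mathcal B\}\big]\le2\,\mathbb E\big[\omega_l\mathbf 1\{x_j\text{ is the only }x_i\text{ in }\mathcal B\}\big]+2h^2\int_{x_j\in\mathcal B}(\partial_j\psi)^2.$$

Average over the $R$ decoys of $\mathcal B$, and sum over $j$ and $\mathcal B$. For each bin the events on the right are disjoint, so the first terms total at most $2p/R$. By Lemma 9, the second terms total at most $6h^2N^2$. ∎

### 2.3 Constant accuracy

For integers $r\ge1$ and $q\ge3$, put
$$\gamma=\gamma(q)\equiv\frac{\log^2q}{540\,q^2}.$$
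Call a real symmetric matrix $H$ *regular* if its kernel has dimension $2r$ and its other eigenvalues lie in $[\gamma,1]$. Call a unit vector $y$ *good* if $y^\top Hy\le\gamma/2$. A *successful list* consists of at most $17r$ orthonormal vectors, at least $r/2$ of which are good.

**Theorem 11.** *Let $c_0\equiv10^{-5}$. There is a constant $q_0$ such that, for all $r\ge1$ and $q\ge q_0$, some random real symmetric matrix $H$ of order at most $4rq$ has the following properties.*

*(i) $H$ is regular with probability at least $0.9$.*

*(ii) For any algorithm making at most $c_0rq$ products with $H$, the probability that $H$ is regular and the algorithm returns a successful list is at most $0.1$.*

**Proof:** By averaging, it suffices to consider deterministic algorithms.

*The instance.* Set
$$N=rq,\qquad a=r\lceil\log q\rceil,\qquad R=\lceil q^{1/4}\rceil,\qquad \mathcal I=\big[\sqrt{18N\gamma},\ \sqrt N\,q^{-7/8}\big].$$
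Divide $\mathcal I$ into $\lfloor N/R\rfloor$ equal bins, so that $h=O(q^{-5/8}/\sqrt N)$. The matrix $W'$ of (6) has order at most $2N$. Let $H$ be $W'/(18N)$, viewed as a real-linear map. It is symmetric, every multiplicity is doubled, and a product with $H$ is one product with $W'$. Since $18N\gamma\le a^2/(30N)$, Lemma 6 gives (i).

*The simulation.* Let $y_1,y_2,\dots$ be the returned list, which we may assume is orthonormal and has length at most $17r$. View the $y_i$ as complex vectors, and let $z_i\in\mathbb C^N$ be the first block of $O^*y_i$.

For fixed $O$ and $\Xi$, a product with $W'$ can be simulated by one product with $W$. We run this simulation and then also query every $z_i$. For large $q$ this makes at most $2c_0N$ products with $W$. Let $V$ and $D$ be as in Lemma 8, which gives $\mathbb E\log(1/D)\le112c_0r\log q$. Since $D\le1$, Markov's inequality yields
$$\Pr[D\le q^{-r/80}]\le0.09.\tag{7}$$

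*The error outside the decoys.* Write $z_i=\kappa_i+e_i$, with $\kappa_i\in\ker W$ and $e_i\perp\ker W$. Let $\mathcal E$ be the sum of $\|e_i\|^2$ over the good vectors. Let $P$ project onto the complex span of the list. The $y_i$ are orthonormal over $\mathbb R$, so Bessel's inequality, applied to $Pu$ and $\mathrm iPu$, gives
$$\sum_i|u^*y_i|^2\le2\|Pu\|^2\qquad\text{for all }u.\tag{8}$$

If $H$ is regular, every $x_j$ lies in $\mathcal I$ or above it. By (8) and Lemma 10, the eigenvectors with $x_j\in\mathcal I$ contribute $O(rq^{-1/4})$ to $\mathcal E$ in expectation. A good vector has $y^*W'y\le9N\gamma$, so its squared mass on eigenvalues above $Nq^{-7/4}$ is at most $9\gamma q^{7/4}$. Hence
$$\mathbb E\big[\mathcal E\,\mathbf 1\{H\text{ regular}\}\big]=O(rq^{-1/4}\log^2q).$$
For large $q$, the probability that $H$ is regular and $\mathcal E>rq^{-1/5}/128$ is therefore at most $0.01$.

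*Success makes $D$ small.* Suppose that $H$ is regular, the list is successful, and $\mathcal E\le rq^{-1/5}/128$. Let $\mathcal K$ be the matrix whose columns are the $\kappa_i$ of the good vectors. Each column has squared norm at least $1/2$, so $\|\mathcal K\|_F^2\ge r/4$. Also $\mathcal K$ has rank at most $r$, and $\|\mathcal K\|^2\le2$ by (8). The number $r'$ of its squared singular values that are at least $1/8$ therefore satisfies $2r'+r/8\ge r/4$, so $r'\ge r/16$.

The corresponding left singular vectors form a matrix $U'=\mathcal KC$ with $\|C\|^2\le8$. Since $z_i\in V$, we have $(I-P_V)\kappa_i=-(I-P_V)e_i$. Thus $\|(I-P_V)U'\|_F^2\le8\mathcal E$. Complete $U'$ to an orthonormal basis of $\ker W$. Hadamard's inequality and the AM–GM inequality give
$$D\le(8\mathcal E/r')^{r'}\le q^{-r'/5}\le q^{-r/80}.$$
Together with (7), this proves (ii). ∎

## 3 Ridge Low-Rank Approximation: Lower Bound

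**Lemma 12.** *Let $H$ be regular and of order at most $4rq$, with $r\le k$. Suppose that*
$$\gamma/2\le\delta\le1,\qquad 800\,\varepsilon q\le\delta\gamma,\tag{9}$$
*and that either $r=k$ or $\delta=\gamma/2$. Put $A=I-H$, $\lambda=1-\delta$ and $k'=\min\{k,2r\}$. Then $\mathrm{sd}_\lambda(Y^*)=k'\delta$. From any $(1+\varepsilon)$-approximate solution, a successful list can be computed with no further products.*

**Proof:** Among the top $k$ singular values of $A$, exactly $k'$ exceed $\lambda$, and these equal $1$. This gives the statistical dimension, and also $\Delta_*=\|A\|_F^2-k'\delta^2\le4rq$.

Let $YX=\sum_iw_iu_iy_i^\top$ be a thin SVD of the approximate solution. Put $\phi_i\equiv(\delta-y_i^\top Hy_i/2)_+$. Since $0\preceq A\preceq I$,
$$u_i^\top Ay_i-\lambda\le(y_i^\top Ay_i)^{1/2}-\lambda\le\phi_i.$$
Using $\|Y\|_F^2+\|X\|_F^2\ge2\sum_iw_i$, we see that the cost is at least $\|A\|_F^2+\sum_i(w_i^2-2w_i\phi_i)$. Subtracting $\Delta_*$ and rearranging,
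$$\delta\Big(k'\delta-\sum_i\phi_i\Big)+\sum_i\phi_i(\delta-\phi_i)+\sum_i(w_i-\phi_i)^2\le4\varepsilon rq\le\frac{r\delta\gamma}{200}\le\frac{r\delta^2}{100}.\tag{10}$$

We claim that $\sum_i\phi_i\le k'\delta$, so that all three terms on the left are nonnegative. This is clear if $k'=k$. Otherwise $\delta=\gamma/2$, and regularity gives $\phi_i\le\delta\|P_{\ker H}\,y_i\|^2$. These bounds sum to at most $2r\delta=k'\delta$.

The first term of (10) gives $\sum_i\phi_i\ge0.99r\delta$. If $y_i$ is not good, then $\delta-\phi_i\ge\gamma/4$. By the second term, such indices contribute at most $0.02r\delta$ to $\sum_i\phi_i$. So at least $0.97r$ of the $y_i$ are good, and each of these has $\phi_i\ge\delta/2$.

Return the $y_i$ with $w_i\ge\delta/4$. By the third term, this omits at most $0.16r$ good vectors. Each returned vector has $\phi_i\ge\delta/8$ or $|w_i-\phi_i|\ge\delta/8$. There are at most $16r$ of the first kind and at most $0.64r$ of the second. ∎

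**Theorem 13.** *There are constants $c,C,\varepsilon_0>0$ such that the following holds. Let $1\le s\le k$, $0<\varepsilon\le\varepsilon_0$ and $\min\{n,d\}\ge C\Phi$. Suppose that $\lambda>0$, or that $\lambda=0$ and $s=k$. Then every algorithm that solves (1) makes at least $c\Phi$ products.*

**Proof:** Suppose $r$, $\delta$ and $q\ge q_0$ satisfy the conditions of Lemma 12, with $k'\delta\le s$. On the instance of Theorem 11, an algorithm for (1) yields a successful list for a regular $H$ with probability at least $0.9\cdot\frac23>0.1$. So it must make more than $c_0rq$ products.

Scaling $A$ and $\lambda$ by the same factor preserves the problem, so a choice with $\delta<1$ covers every $\lambda>0$. Padding $A$ with zeros covers all $n,d\ge4rq$, because restricting a solution to the original block does not increase its cost. It remains to choose the parameters with $rq=\Theta(\Phi)$.

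Let $c_1$ be a small constant, and put
$$q_1\equiv\lfloor c_1(\ell^4/\varepsilon)^{1/5}\rfloor,\qquad\gamma_1\equiv\gamma(q_1),\qquad r_1\equiv\lfloor s/\gamma_1\rfloor.$$
For small $\varepsilon$ we have $q_1\ge q_0$ and $\ell/6\le\log q_1\le\ell$. Hence $r_1=\Theta(k_0)$, and for small enough $c_1$,
$$800\,\varepsilon q_1\le\gamma_1^2/2.\tag{11}$$

*Case $\lambda>0$ and $k\ge r_1$.* Take $r=r_1$, $q=q_1$ and $\delta=\gamma_1/2$. Then (9) follows from (11), and $k'\delta\le r_1\gamma_1\le s$. We get
$$rq=\Theta(sq_1^3/\ell^2)=\Theta(s\ell^{2/5}\varepsilon^{-3/5})=\Theta(\Phi).$$

*Case $k<r_1$.* This includes $\lambda=0$, where $s=k$. Take $r=k$. Take $\delta=s/(2k)$ if $\lambda>0$, and $\delta=1$ if $\lambda=0$. Then $\delta\ge\gamma_1/2$ and $k'\delta\le s$. Let
$$q=\max\{q_1,\ \lfloor c_1(\delta\ell^2/\varepsilon)^{1/3}\rfloor\}.$$
Then $\gamma(q)\le\gamma_1\le2\delta$. If $q=q_1$, the second condition in (9) follows from (11). Otherwise it follows from $\varepsilon q^3\le36c_1^3\delta\log^2q$. That condition and $\log q\le\ell$ also show that $q=O((\delta\ell^2/\varepsilon)^{1/3})$. Therefore
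$$rq=\Theta\big((k^2s\ell^2/\varepsilon)^{1/3}\big)=\Theta(\Phi).\qquad∎$$

For $\lambda=0$ the bound also applies to algorithms that return only a rank-$k$ projector, as in [ZWZ+26], since $k$ further products give the factors.

## 4 Ridge Low-Rank Approximation: Upper Bound

Let $M\equiv A^\top A$, with eigenvalues $\mu_i=\sigma_i^2$. A product with $M$ costs two products. Put $m\equiv\lceil\Phi\rceil$ and $m_0\equiv\lceil2s\rceil$, so that $m_0\le m\le s/\varepsilon$ for small $\varepsilon$. We assume $d\ge2m$, since otherwise we can read all of $A$.

### 4.1 The sketch

For $E\succeq0$ and a matrix $\Omega$, the Nyström residual is
$$E/\Omega\equiv E-E\Omega(\Omega^\top E\Omega)^+\Omega^\top E=E^{1/2}\big(I-P_{\mathrm{range}(E^{1/2}\Omega)}\big)E^{1/2}.$$
It satisfies $0\preceq E/\Omega\preceq E$ and $(E/\Omega)\Omega=0$. The difference $E-E/\Omega$ is determined by $\Omega$ and $E\Omega$, and its rank is at most that of $\Omega$.

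**Fact 14 ([HMT11, Thms. 10.5 and 10.6], applied to $E^{1/2}$).** *Let $E\succeq0$ have order $d$ and eigenvalues $\lambda_1(E)\ge\lambda_2(E)\ge\cdots$. If $\Omega$ is a real Gaussian $d\times2p$ matrix with $2\le p\le d/2$, then*
$$\mathbb E\sqrt{\operatorname{tr}(E/\Omega)}\le\Big(3\sum_{i>p}\lambda_i(E)\Big)^{1/2},\qquad\mathbb E\sqrt{\|E/\Omega\|}\le7\sqrt{\operatorname{tr}E/p}.$$

**Lemma 15.** *With $O(m)$ products we can compute a number $T$ and a matrix $K$ of rank $O(m)$ such that $E\equiv M-K\succeq0$. Put $\beta\equiv20000\,T/m$ and $\beta(\mu)\equiv\beta\min\{1,\beta/\mu\}^2$, with $\beta(0)\equiv\beta$. With probability at least $0.86$ the following hold.*

*(i) $\operatorname{tr}E\le T\le4800\Delta_*$.*

*(ii) $\mu_{4m+1}\le\beta$.*

*(iii) For every $\mu\ge0$, each unit vector $v$ in the span of the eigenvectors of $M$ with eigenvalues at least $\mu$ has $v^\top Ev\le\beta(\mu)$.*

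**Proof:** Let $E_0=M/\Omega_0$ and $E_1=E_0/\Omega_1$, where $\Omega_0$ and $\Omega_1$ are Gaussian with $2m_0$ and $2m$ columns. Let $\Omega_2$ be a basis of the range of $M-E_1$, which has dimension at most $4m$. Put $E=E_1/\Omega_2$. Let $T$ be twice the average of $g^\top E_0g$ over $200$ independent Gaussian vectors $g$.

By (2), $\Delta_*=\sum_i\mu_i(1-\delta_i^2)$. The $\delta_i$ are nonincreasing with sum at most $s$, so $\delta_i\le1/2$ for $i>m_0$. Hence $\sum_{i>m_0}\mu_i\le\frac43\Delta_*$. By Fact 14 and the inequalities of Markov and Chebyshev, the events
$$\operatorname{tr}E_0\le1600\Delta_*,\qquad\|E_1\|\le140^2\operatorname{tr}E_0/m,\qquad\operatorname{tr}E_0\le T\le3\operatorname{tr}E_0$$
fail with probabilities at most $0.05$, $0.05$ and $0.04$. They imply (i), and $\|E\|\le\|E_1\|\le\beta$. Since $M-E_1$ has rank at most $4m$, (ii) follows.

For (iii) with $\mu>0$, write $v=Mw$ with $\|w\|\le1/\mu$. Then $v-E_1w$ lies in the range of $\Omega_2$, and hence in $\ker E$. So $v^\top Ev=(E_1w)^\top E(E_1w)\le\beta^3/\mu^2$. ∎

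### 4.2 Finding one vector

The next procedure competes with a $j$-dimensional subspace rather than with the top eigenvector. This will keep $k$ and $s$ out of the logarithm.

**Lemma 16.** *Let $M=K+E$, where $K$ is a known symmetric matrix, $E\succeq0$ and $\operatorname{tr}E\le T$. Given $T$, numbers $b>\eta>0$ and $0<\zeta\le1/2$, and an integer $j\ge1$, one can use*
$$O\left(\sqrt{\frac b\eta}\ \log\left[\Big(2+\frac T{j\eta}\Big)\frac b{\eta\zeta}\right]\right)$$
*products with $M$ to find a unit vector $v$ with the following properties.*

*(i) $v^\top Mv\ge\lambda_{\max}(K)$.*

*(ii) If all unit vectors $x$ of some $j$-dimensional subspace satisfy $x^\top Mx\ge\mu$ and $x^\top Ex\le b$, then $v^\top Mv\ge\mu-\eta$ with probability at least $1-\zeta$. The procedure need not know $\mu$.*

**Proof:** We keep the best unit vector $v$ found so far, with value $\nu=v^\top Mv$. We start from a top eigenvector of $K$, which gives (i).

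There is one round for each of the values $u=b,\frac34b,(\frac34)^2b,\dots$ that exceed $\eta$. In a round we set
$$\tau=\nu+u/4,\qquad C=\tau I-K\succeq(u/4)I,\qquad F=C^{-1/2}EC^{-1/2}.$$
We draw a Gaussian vector $g$ and compute $z=F\,\mathcal T_l(2F-I)g$, where $\mathcal T_l$ is the Chebyshev polynomial of a degree $l$ chosen below. If $z\ne0$, the new candidate is $C^{-1/2}z$, normalized. The round takes $l+2$ products.

Under the hypothesis of (ii), we show that $\mu-\nu\le u$ at the start of each round. This holds initially because $\lambda_{\max}(K)\ge\mu-b$. If $\mu-\nu\le3u/4$ at the start of a round, there is nothing to prove for that round. Otherwise $\mu\ge\tau+u/2$, and every $x$ in the subspace has
$$x^\top Ex-x^\top Cx=x^\top(M-\tau I)x\ge\frac u2\|x\|^2\ge\theta\,x^\top Ex,\qquad\theta\equiv\frac u{2b}.$$
So $F$ has at least $j$ eigenvalues that are at least $1+\theta$. Also $\operatorname{tr}F\le4T/u$.

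Expand $g$ in an eigenbasis of $F$. For $f\in[0,1]$ we have $(1-f)f^2\,\mathcal T_l(2f-1)^2\le f$. Therefore
$$z^\top(F-I)z\ge\theta\,\mathcal T_l(1+2\theta)^2\sum_{i\le j}g_i^2-g^\top Fg.$$
Let $\zeta'$ be $\zeta$ divided by twice the number of rounds. By the Chernoff bound and Markov's inequality, except with probability $2\zeta'$,
$$\sum_{i\le j}g_i^2\ge j\zeta'^2/e\qquad\text{and}\qquad g^\top Fg\le4T/(u\zeta').$$
Since $\mathcal T_l(1+2\theta)\ge\frac12(1+2\sqrt\theta)^l$, a degree
$$l=O\big(\theta^{-1/2}\log(2+T/(ju\theta\zeta'^3))\big)$$
ensures $z^\top Fz>z^\top z$. The candidate then has value above $\tau$, so $\mu-\nu\le3u/4$ after the round.

A union bound over the rounds gives (ii). The factors $\theta^{-1/2}$ form a geometric series with sum $O(\sqrt{b/\eta})$, which gives the count. ∎

### 4.3 The algorithm

**Theorem 17.** *For $1\le s\le k$, $\lambda\ge0$, sufficiently small $\varepsilon$ and all $n,d$, problem (1) can be solved with $O(\Phi)$ products.*

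**Proof:** Suppose we have orthonormal vectors $v_1,\dots,v_r$ with $r\le k$. Put $w_i=(\|Av_i\|-\lambda)_+$. Give $Y$ the columns $\sqrt{w_i}\,Av_i/\|Av_i\|$ and $X$ the rows $\sqrt{w_i}\,v_i^\top$, using zeros where $w_i=0$ or $i>r$. This takes $r$ products, and the cost of the pair is
$$\|A\|_F^2-\sum_{i\le r}\varphi(v_i^\top Mv_i),\qquad\varphi(\mu)\equiv(\sqrt\mu-\lambda)_+^2.$$
Let $\nu_i=\max\{v_i^\top Mv_i,\lambda^2\}$ for $i\le r$, and $\nu_i=\lambda^2$ for $i>r$. The function $\varphi$ is convex, and $\delta_i$ is a subgradient at $\mu_i$ for $i\le k$. So the cost exceeds $\Delta_*$ by at most
$$\sum_{i\le k}\delta_i(\mu_i-\nu_i)_+.\tag{12}$$

*Choosing the vectors.* Apply Lemma 15. If $T=0$, take the top eigenvectors of $K$ with nonzero eigenvalues, at most $k$ of them. They are optimal when the conclusions of that lemma hold. Otherwise set
$$\eta=\frac{\varepsilon T}{150000\,s},\qquad\rho=\frac\beta\eta,\qquad b=\beta(\lambda^2),\qquad j=1+\lfloor s\rho^{-3/2}\rfloor,\qquad\zeta=\frac1\rho.$$
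Here $\rho=\Theta(s/(\varepsilon m))$ and $2\le\rho=O(1/\varepsilon)$. Let
$$r=\min\{k,\ d,\ \lfloor2s(1+\lambda^2/\eta)\rfloor\},$$
and if $\lambda^2\ge\beta$, replace $r$ by $\min\{r,4m\}$.

For $i=1,\dots,r$, compress $K$ and $E$ to the orthogonal complement $\mathcal S_i$ of $v_1,\dots,v_{i-1}$. If $b\le\eta$, let $v_i$ be a top eigenvector of the compressed $K$. Otherwise obtain $v_i$ by applying Lemma 16 to the compressed matrices.

*The number of products.* We have $T/(j\eta)=O(\rho^{3/2}/\varepsilon)$, so the logarithm in Lemma 16 is $O(\ell)$. Since $\sqrt{b/\eta}=\sqrt\rho\,\min\{1,\beta/\lambda^2\}$, the calls to that lemma use a number of products of order
$$r\ell\sqrt{b/\eta}\le\ell\sqrt\rho\,\min\{k,\,2s(1+\rho)\}=O\left(\min\left\{k\ell\Big(\frac s{\varepsilon m}\Big)^{1/2},\ s\ell\Big(\frac s{\varepsilon m}\Big)^{3/2}\right\}\right).$$
The first expression is at most $m$ when $m^3\ge k^2s\ell^2/\varepsilon$. The second is at most $m$ when $m^5\ge s^5\ell^2/\varepsilon^3$. One of these conditions holds, so the total is $O(m)$.

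Also $r=O(m)$. For $\lambda^2\ge\beta$ this holds by definition. For $\lambda^2<\beta$ it follows from the last display, because then $b=\beta>\eta$.

*The error.* Condition on a sketch for which the conclusions of Lemma 15 hold.

First, every $i\le k$ with $\mu_i>\lambda^2+\eta$ has $i\le r$. Indeed,
$$s\ge i\delta_i\ge\frac i2\Big(1-\frac{\lambda^2}{\mu_i}\Big)\ge\frac{i\eta}{2(\lambda^2+\eta)},$$
and if $\lambda^2\ge\beta$ then $i\le4m$ by Lemma 15(ii). Thus $\mu_i-\nu_i\le\eta$ for $r<i\le k$.

Now let $i\le r$ and $\delta_i>0$, so that $\mu_i>\lambda^2$. The span of the top $i$ eigenvectors of $M$ contains a unit vector of $\mathcal S_i$. By Lemma 15(iii), the compressed $K$ has an eigenvalue at least $\mu_i-\beta(\mu_i)$. Hence we always have
$$\mu_i-\nu_i\le\beta(\mu_i)\le b\le\beta.$$
In particular $\mu_i-\nu_i\le\eta$ if $b\le\eta$ or $\mu_i\ge\eta\rho^{3/2}$.

For the remaining indices we claim that $\nu_i\ge\mu_{i+j-1}-\eta$ with probability at least $1-\zeta$. This is trivial if $\mu_{i+j-1}\le\lambda^2$. Otherwise the span of the top $i+j-1$ eigenvectors meets $\mathcal S_i$ in dimension at least $j$, and Lemmas 15(iii) and 16(ii) apply. Since $\zeta\beta=\eta$, it follows that
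$$\mathbb E(\mu_i-\nu_i)_+\le(\mu_i-\mu_{i+j-1})+2\eta.$$

Over the indices with $\mu_i<\eta\rho^{3/2}$, the differences $\mu_i-\mu_{i+j-1}$ telescope to at most $(j-1)\eta\rho^{3/2}\le s\eta$. As $\delta_i\le1$ and $\sum_i\delta_i\le s$, the expectation of (12) is at most $3s\eta\le\varepsilon\Delta_*/10$. By Markov's inequality, the overall failure probability is at most $0.14+0.1<1/3$. ∎

## 5 General Regularization

Let $k\le\min\{n,d\}$. Following [ACW17], say that $f(Y,X)$ is *reduced by contractions* if $f(PY,XP')\le f(Y,X)$ for all square $P,P'$ of spectral norm at most $1$. Write $\mathrm{cost}_f(Y,X)\equiv\|YX-A\|_F^2+f(Y,X)$.

**Theorem 18.** *With $O(k\varepsilon^{-1/3}\ell^{2/3})$ products one can compute $V\in\mathbb R^{d\times k}$ with orthonormal columns, together with $AV$, such that the following holds with probability at least $2/3$. For every $f\ge0$ that is reduced by contractions and every pair $(Y,X)$, there is a pair $(Y',X')$ with $X'=X'VV^\top$ and*
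$$\mathrm{cost}_f(Y',X')\le(1+\varepsilon)\,\mathrm{cost}_f(Y,X).$$
*On pairs with $X'=X'VV^\top$, the cost is determined by $f$, $V$ and $AV$ up to an additive constant.*

**Proof:** Run Theorem 17 with $\lambda=0$, $s=k$ and error $\varepsilon/2$. Complete its vectors to $k$ orthonormal columns $V$ if necessary. Let $AVV^\top=\tilde U\operatorname{diag}(\tilde\sigma)\tilde V^\top$ be an SVD with $k$ columns and $\mathrm{range}(\tilde V)=\mathrm{range}(V)$. Put $T_k=\sum_{i>k}\sigma_i^2$. We have $\tilde\sigma_i\le\sigma_i$, and on success
$$\sum_{i\le k}(\sigma_i^2-\tilde\sigma_i^2)\le\varepsilon T_k/2.$$

Let $YX=U_0\operatorname{diag}(w)V_0^\top$ be an SVD with $k$ columns. Put $w_i'=\min\{w_i,\sigma_i\}=c_iw_i$, with $c_i\in[0,1]$. Define
$$Y'=\tilde U\operatorname{diag}(c)U_0^\top Y,\qquad X'=XV_0\tilde V^\top.$$
Both multipliers are contractions, so $f(Y',X')\le f(Y,X)$. Moreover,
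$$\|Y'X'-A\|_F^2=T_k+\sum_{i\le k}(w_i'-\sigma_i)^2+2\sum_{i\le k}w_i'(\sigma_i-\tilde\sigma_i).$$
By Mirsky's inequality, the first two terms total at most $\|YX-A\|_F^2$. Since $w_i'\le\sigma_i$, the third is at most $\varepsilon T_k\le\varepsilon\|YX-A\|_F^2$.

The last claim follows from $\|Y'X'-A\|_F^2=\|Y'X'-AVV^\top\|_F^2+\|A-AVV^\top\|_F^2$. ∎

The class contains $f=0$, so by Theorem 13 the number of products is optimal up to a constant factor when $n$ and $d$ are large enough.

## References

[ACW17] H. Avron, K. L. Clarkson and D. P. Woodruff. Sharper bounds for regularized data fitting. APPROX/RANDOM 2017. arXiv:1611.03225.

[AL16] Z. Allen-Zhu and Y. Li. LazySVD: even faster SVD decomposition yet without agonizing pain. NIPS 2016.

[BCW22] A. Bakshi, K. L. Clarkson and D. P. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC 2022. arXiv:2202.05120.

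[BHSW20] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT 2020. arXiv:1911.02212.

[BN23] A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. FOCS 2023. arXiv:2304.03191.

[Ede88] A. Edelman. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. 9, 1988.

[For10] P. J. Forrester. *Log-Gases and Random Matrices*. Princeton University Press, 2010.

[FTU23] Z. Frangella, J. A. Tropp and M. Udell. Randomized Nyström preconditioning. SIAM J. Matrix Anal. Appl. 44, 2023.

[HMT11] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. SIAM Review 53, 2011.

[MM15] C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NIPS 2015.

[MS93] R. B. Morgan and D. S. Scott. Preconditioning the Lanczos algorithm for sparse symmetric eigenvalue problems. SIAM J. Sci. Comput. 14, 1993.

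[SER18] M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.

[Sze75] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[UHZB16] M. Udell, C. Horn, R. Zadeh and S. Boyd. Generalized low rank models. Foundations and Trends in Machine Learning 9, 2016.

[ZWZ+26] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
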